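# SpectralUCB Is Instance-Optimal up to Constants on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a spectral bandit, the arms are the nodes of a graph and the mean reward has a small Laplacian norm. Valko, Munos, Kveton and Kocák bounded the regret of SpectralUCB by $\tilde O(d\sqrt T)$, where $d$ is an effective dimension. We show that on every weighted graph, the same algorithm can be run with a confidence coefficient of order $\sqrt{\log T}$, free of $d$ and of the number of nodes. Its regret is then at most three times the cost of the cheapest exploration plan, chosen with knowledge of the rewards. A finite-time lower bound matches this cost up to a universal constant. It applies to all policies that are reliable on a smoothness ball larger by a constant factor, and to all gaps polynomially above their worst-case regret per round. In the worst case, the regret of SpectralUCB improves to $\tilde O(\sqrt{dT})$, with no dependence on the number of nodes, even logarithmic.

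## 1. Introduction

A *spectral bandit* is a bandit problem on the $N$ nodes of a known graph, in which strongly connected nodes have similar mean rewards. It models tasks such as recommendation, where the horizon $T$ may be too short to try each item once.

Valko et al. (2014) introduced the model together with SpectralUCB, which adds an exploration bonus to a Laplacian-regularized least-squares estimate. Their main theorem gives regret $\tilde O(d\sqrt T)$. Their second algorithm, SpectralEliminator, attains $\tilde O(\sqrt{dT\log N})$, but did worse in their experiments.

The theory of linear bandits suggests two obstacles to a better result for SpectralUCB. First, confidence intervals under adaptive sampling must in general grow with the dimension (Lattimore, 2023). Second, optimistic algorithms can be arbitrarily far from optimal on individual instances (Lattimore & Szepesvári, 2017).

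We show that neither obstacle limits SpectralUCB on a graph. We change only its confidence coefficient, and obtain three results.

- For every reward function, the regret is at most three times an explicit *exploration cost* (Theorem 1).
- The worst-case regret is $O(\sqrt{d_*T\log T})$, where $d_*=O(d\log T)$ (Theorem 2). This saves a factor $\sqrt d$ over the original theorem and a factor $\sqrt{\log N}$ over the bound for SpectralEliminator.
- After a rescaling of the regularizer, every reliable policy pays a constant fraction of the exploration cost on the same reward function (Theorem 3 and Corollary 1).

None of the bounds has a burn-in term depending on $N$, so they apply when $T<N$. The proofs view the estimator through a random walk that is killed at the sampled nodes.

## 2. Setting

The graph has symmetric weights $w_{xy}\ge0$ and Laplacian $\mathcal L$. Fix $\lambda>0$ and let $A=\mathcal L+\lambda I=Q\Lambda Q^{\mathsf T}$, with eigenvalues $\lambda=\lambda_1\le\dots\le\lambda_N$. For functions $g,h$ on the nodes, write
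$$\mathcal E(g,h)=g^{\mathsf T}\mathcal Lh=\sum_{\{x,y\}}w_{xy}\,(g(x)-g(y))(h(x)-h(y)).$$
We set $\mathcal E(g)=\mathcal E(g,g)$ and $\|g\|_A^2=\mathcal E(g)+\lambda\|g\|_2^2$.

Our assumptions are those of Theorem 1 of Valko et al. (2014). The mean reward $f=Q\alpha^*$ satisfies
$$\|f\|_A=\|\alpha^*\|_\Lambda\le C,\qquad \|f\|_\infty\le1.$$
In round $t$, the learner pulls a node $v_t$ and observes $r_t=f(v_t)+\varepsilon_t$. Given the past and $v_t$, the noise is $R$-sub-Gaussian, and in particular centered. The constants $C,R>0$ are known.

The gap of a node is $\Delta(v)=\max f-f(v)$. The regret, and the part of it due to gaps of at least $\tau$, are
$$R_T=\sum_{t=1}^T\Delta(v_t),\qquad R_T^{\tau}=\sum_{t=1}^T\Delta(v_t)\,\mathbf 1\{\Delta(v_t)\ge\tau\}.$$
Thus $R_T\le R_T^\tau+\tau T$, and $R_T=R_T^\tau$ if $\tau$ is at most the smallest positive gap.

An *allocation* is a vector $m\in[0,\infty)^N$ of possibly fractional pulls. We write
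$$|m|=\sum_vm(v),\qquad D_m=\operatorname{diag}(m),\qquad G_m=(A+D_m)^{-1},\qquad \sigma_m(v)^2=G_m(v,v).$$
We call $\sigma_m(v)$ the *width* of $v$. It is nonincreasing in $m$. The vector $n_t$ counts the pulls before round $t$, and we abbreviate $G_t=G_{n_t}$ and $\sigma_t=\sigma_{n_t}$.

## 3. Related Work

The closest work is that of Valko et al. (2014) and its journal version (Kocák et al., 2020). The latter refines the effective dimension and proves an $\Omega(\sqrt{dT})$ lower bound on a specially constructed graph. Its bound for SpectralUCB remains linear in the effective dimension. Kocák & Garivier (2020) study best-arm identification under Laplacian smoothness.

Spectral bandits are kernel bandits with kernel $A^{-1}$. Square-root dependence on the information gain is known for algorithms that split their data or work in phases (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022). Their finite-domain analyses pay for a union bound over the arms. Ma & Scarlett (2026) prove a nearly matching minimax lower bound for general kernels.

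Lattimore (2023) and Hu & Simchi-Levi (2026) show that the confidence widths of Abbasi-Yadkori et al. (2011) cannot be substantially improved in general. Ben Yahmed et al. (2026) analyze LinUCB with smaller widths on curved action sets, but their bound is best at the usual width.

Instance-optimal regret is described asymptotically by the allocation program of Graves & Lai (1997), on which our exploration cost is modeled. Under regularity conditions, Combes et al. (2017) attain the exact asymptotic constant by repeatedly solving this program and forcing exploration of every arm. That guarantee does not cover $T<N$. Shekhar & Javidi (2022) give instance-dependent bounds for Matérn kernels.

We borrow several techniques.

- The random-walk view of Laplacian regularization comes from Zhu et al. (2003) and Wu et al. (2012).
- Changing measure in a mixture of supermartingales is the PAC-Bayesian method (Seldin et al., 2012).
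- Hsu et al. (2012) use the function $e^y-1-y$ to remove an ambient dimension.
- The edge identities behind Lemma 2 are standard for Dirichlet forms.
- Lemma 6 is the regularized form of an argument of Kiefer & Wolfowitz (1960), also used by Camilleri et al. (2021).

## 4. Spectral Bandits with a Dimension-Free Width

### 4.1 Exploration cost and effective dimension

Let $c$ be the confidence coefficient of the algorithm. A node can be recognized as suboptimal once $c$ times its width is a small fraction of its gap. We measure an instance by the least regret at which this can be arranged.

**Definition 1.** For $\tau>0$, the **exploration cost** of $f$ is
$$H_\tau(f)=\inf\Big\{\langle m,\Delta\rangle:\ m\ge0,\quad 8c\,\sigma_m(v)\le\Delta(v)\text{ for all }v\text{ with }\Delta(v)\ge\tau\Big\}.$$

The allocation may depend on $f$, and it may learn about a node by pulling other, cheaper nodes. For the worst case we use a quantity that does not depend on $f$.

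**Definition 2.** The **design dimension** is $d_*=T\min_{|m|=T}\max_v\sigma_m(v)^2$.

The effective dimension of Valko et al. is the largest $d\le N$ with $(d-1)\lambda_d\le T/\log(1+T/\lambda)$. Lemma 6 shows that
$$d_*\le d\,\big(1+\log(1+T/\lambda)\big).\tag{1}$$
It also bounds $d_*$ by the maximal log-determinant through which Kocák et al. (2020) define their refined dimension.

### 4.2 SpectralUCB

We state the algorithm in the basis of the nodes, with unit vectors $e_v$. Conjugating by $Q$ gives the original form, in which $\sigma_t(v)=\|\mathbf x_v\|_{\mathbf V_t^{-1}}$.

> **Algorithm 1: SpectralUCB with coefficient $c$**
>
> For $t=1,\dots,T$:
> 1. Compute $\hat f_t=G_t\sum_{s<t}r_se_{v_s}$.
> 2. Pull any $v_t\in\arg\max_v\big(\hat f_t(v)+c\,\sigma_t(v)\big)$ and observe $r_t$.

For $\delta\in(0,1)$, set
$$\iota=\log\frac{2T(1+1/\lambda)}{\delta},\qquad\beta=6R\sqrt\iota.$$
We require only that
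$$c\ge\max\{1,\ 2C+3\beta\}.\tag{2}$$
The original coefficient is $C+2R\sqrt{d\log(1+T/\lambda)+2\log(1/\delta)}$.

**Theorem 1.** *On every graph, if $c$ satisfies (2), then with probability at least $1-\delta$, SpectralUCB satisfies*
$$R_T^\tau\le3H_\tau(f)\qquad\text{for all }\tau>0.$$

**Theorem 2.** *On the same event,*
$$R_T\le23\,c\sqrt{d_*T}.$$
*In particular, with equality in (2),*
$$R_T\le23\big(1+2C+18R\sqrt\iota\big)\sqrt{dT\big(1+\log(1+T/\lambda)\big)}.$$

**Remark 1.** Suppose that $C=R\le1\le\lambda$ and that the noise is Gaussian. Let $d_T=\operatorname{tr}(G_mD_m)$, where $m$ maximizes $\det(A+D_m)$ subject to $|m|=T$. Ma & Scarlett (2026) show that the minimax regret is at least $R\sqrt{d_TT}/16$ whenever $d_T\ge4$. The proof of Lemma 6 gives $d_*\le d_T$. So for fixed $R$, Theorem 2 is within $O(\sqrt\iota)$ of the minimax regret on each such graph. Theorem 1 can be far smaller than the minimax regret (Section 6.1).

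### 4.3 Instance optimality

In this subsection the noise is i.i.d. $\mathcal N(0,R^2)$. Let $\mathcal R(\pi,g)$ be the expected regret of a policy $\pi$ over $T$ rounds when the mean reward is $g$.

A policy that always pulls one node has no regret on some instances, so the competitors must be restricted. For $B>0$, call $\pi$ **$(S,B)$-reliable** if
$$\mathcal R(\pi,g)\le B\qquad\text{whenever }\|g\|_A\le S\text{ and }\|g\|_\infty\le5.$$
Apart from this requirement, $\pi$ may be tailored to $f$.

**Theorem 3.** *Let $c$ satisfy (2) and let $\pi$ be $(17c,B)$-reliable. For every $f$ as in Section 2 and every $\tau>12B/T$,*
$$\mathcal R(\pi,f)\ge\frac{R^2}{128c^2}\,\log\Big(\frac{\tau T}{12B}\Big)\,H_\tau(f).$$

The upper and lower bounds meet when the regularizer is scaled to balance $C$ against the noise.

**Corollary 1.** *Let $c=100R\sqrt{\log T}$, and suppose that $T\ge3+C^2/(\lambda R^2)$ and $c\ge1$. Run SpectralUCB with coefficient $c$ and regularizer $(c/(3C))^2A$. With probability at least $1-1/T$, for every $(51C,B)$-reliable policy $\pi$ and every $\tau>12B/T$,*
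$$R_T^\tau\le\kappa\,\frac{\log T}{\log(\tau T/(12B))}\,\mathcal R(\pi,f),$$
*where $\kappa=4\cdot10^6$ and reliability refers to the original norm $\|\cdot\|_A$.*

*In particular, if $B\le T^p$ with $p<1$ and all positive gaps are at least $12T^{-(1-p)/2}$, then*
$$R_T\le\frac{2\kappa}{1-p}\,\mathcal R(\pi,f).$$

**Remark 2.** The competitor must be reliable on a ball of radius $51C$, while SpectralUCB is tuned for radius $C$. We do not prove the comparison with equal radii. We have not optimized the constants, which are the same for all graphs and reward functions.

### 4.4 Computational complexity

The cost per round is unchanged. The algorithm does not compute $d$, $d_*$ or $H_\tau(f)$. Our analysis uses the full Laplacian and does not cover a truncated eigenbasis.

## 5. Analysis

Section 5.1 collects the facts that distinguish a Laplacian from a general regularizer. Section 5.2 shows that SpectralUCB only pulls nodes whose gap is at most $4c$ times their width. Section 5.3 compares such pulls with an arbitrary allocation, which replaces the usual log-determinant argument. The theorems follow in Sections 5.4 and 5.5. All lemmas are proved in the supplementary material.

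### 5.1 Killed random walk

Consider a continuous-time walk that starts at $u$ and jumps from $x$ to $y$ at rate $w_{xy}$. While at $x$, it is killed at rate $\lambda+m(x)$. Let $P_m^u$ be the law of its path up to the killing time, and $E_m^u$ the corresponding expectation. Let $\ell(x)$ be the total time that the path spends at $x$.

**Lemma 1.** *For all allocations $m,n$ and nodes $u,x$:*

*(a) $0\le G_m(u,x)\le\sigma_m(u)^2$, and $K_m(u,x):=G_m(u,x)(\lambda+m(x))$ is a probability distribution in $x$.*

*(b) $E_m^u\,\ell(x)=G_m(u,x)$ and $E_m^u\,\ell(x)^2=2G_m(u,x)\sigma_m(x)^2$.*

*(c) $P_m^u\le(1+|m|/\lambda)P_0^u$ as measures.*

*(d) $G_{n+m}(u,x)\le G_n(u,x)\,\sigma_m(u)^2/\sigma_n(u)^2$.*

The distribution $K_m(u,\cdot)$ describes where the walk is killed. A smooth function changes little between $u$ and that node.

**Lemma 2.** *For every function $h$, allocation $m$ and node $u$,*
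$$\sum_xK_m(u,x)\,(h(x)-h(u))^2\le4\,\sigma_m(u)^2\,\mathcal E(h).$$

### 5.2 Confidence bound

Under adaptive sampling, the error at $u$ can be much larger than $\beta\sigma_t(u)$, even on a star (Section 6.2). It is controlled once we also account for the widths of the nodes that inform $u$. Define
$$\bar\sigma_t(u)^2=\sum_xG_t(u,x)\,n_t(x)\,\sigma_t(x)^2.$$

**Lemma 3.** *For any sampling rule, there is an event $\Omega$ of probability at least $1-\delta$ on which, for all $t\le T$ and all $u$,*
$$|\hat f_t(u)-f(u)|\le C\sigma_t(u)+\beta\max\{\sigma_t(u),\bar\sigma_t(u)\}.$$

The index of SpectralUCB ignores $\bar\sigma_t$, so Lemma 3 does not make it an upper confidence bound at the best node. However, $\bar\sigma_t(u)$ can only be large if other nodes with similar rewards have large widths. A maximum principle then shows that the *largest* index is still optimistic, which gives the next lemma.

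**Lemma 4.** *If $c$ satisfies (2), then on $\Omega$ the pulls of SpectralUCB satisfy $\Delta(v_t)\le4c\,\sigma_t(v_t)$ for all $t\le T$.*

### 5.3 Comparison with an allocation

Fix an allocation $m$ and add it to the observed counts. The probability that the walk from $v_t$ is killed at $x$ by the added pulls is
$$p_t(x)=G_{n_t+m}(v_t,x)\,m(x).$$
These weights have large total mass whenever $m$ gives $v_t$ a much smaller width than the data do. This can only happen a limited number of times.

**Lemma 5.** *For every sequence of pulls, every allocation $m$ and every function $h$,*
$$\sum_xp_t(x)\ge1-\frac{\sigma_m(v_t)^2}{\sigma_t(v_t)^2}\qquad\text{and}\qquad\sum_{t=1}^T\frac{\langle p_t,h\rangle^2}{1+\sigma_m(v_t)^2}\le\langle m,h^2\rangle.$$

The last lemma relates $d_*$ to the spectrum.

**Lemma 6.** *There are $t_1,\dots,t_N\ge0$ with sum $T$ such that*
$$d_*\le\sum_i\frac{t_i}{t_i+\lambda_i}\le\sum_i\log\Big(1+\frac{t_i}{\lambda_i}\Big).$$
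*Moreover, $d_*\le j+T/\lambda_{j+1}$ for $0\le j<N$, and (1) holds.*

### 5.4 Cumulative regret of SpectralUCB

*Proof of Theorem 1.* We work on $\Omega$. The rest of the argument is deterministic, so it holds for all allocations at once. For an allocation $m$, let
$$I(m)=\{t\le T:\ 8c\,\sigma_m(v_t)\le\Delta(v_t)\}.$$
Take $t\in I(m)$ and write $v=v_t$. Then $\Delta(v)>0$. Lemma 4 gives $\sigma_m(v)\le\sigma_t(v)/2$, while $\Delta\le2$ and $c\ge1$ give $\sigma_m(v)\le1/4$. By the first part of Lemma 5,
$$\sum_xp_t(x)\ge\frac34,\qquad 1+\sigma_m(v)^2\le\frac{17}{16}.\tag{3}$$

We have $p_t\le K_{n_t+m}(v,\cdot)$ and $\mathcal E(\Delta)=\mathcal E(f)\le C^2$. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$\sum_xp_t(x)\,|\Delta(x)-\Delta(v)|\le2C\sigma_{n_t+m}(v)\le c\,\sigma_m(v)\le\frac{\Delta(v)}8.$$
Since $|\sqrt{\Delta(x)}-\sqrt{\Delta(v)}|\le|\Delta(x)-\Delta(v)|/\sqrt{\Delta(v)}$, it follows that
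$$\langle p_t,\sqrt\Delta\rangle\ge\Big(\frac34-\frac18\Big)\sqrt{\Delta(v)}=\frac58\sqrt{\Delta(v)}.$$
The second part of Lemma 5, with $h=\sqrt\Delta$, now yields
$$\sum_{t\in I(m)}\Delta(v_t)\le\frac{64}{25}\cdot\frac{17}{16}\,\langle m,\Delta\rangle\le3\langle m,\Delta\rangle.$$
If $m$ is feasible in Definition 1, then $I(m)$ contains every round with $\Delta(v_t)\ge\tau$. Taking the infimum over such $m$ completes the proof. ∎

*Proof of Theorem 2.* Lemma 5 with $h\equiv1$, together with (3), gives $|I(m)|\le\frac{17}9|m|$ for every $m$.

Let $m^*$ attain the minimum in Definition 2. For $k\in\{1,\dots,T\}$, put $\theta=k/(2T)$ and $m=\theta m^*$. Since $A+D_m\succeq\theta(A+D_{m^*})$, we have $\sigma_m(v)^2\le2d_*/k$ for all $v$.

Hence every round with $\Delta(v_t)\ge8c\sqrt{2d_*/k}$ lies in $I(m)$, and there are at most $17k/18<k$ such rounds. The $k$-th largest of $\Delta(v_1),\dots,\Delta(v_T)$ is thus below $8c\sqrt{2d_*/k}$. Summing over $k$,
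$$R_T\le8c\sqrt{2d_*}\sum_{k=1}^Tk^{-1/2}\le16\sqrt2\,c\sqrt{d_*T}\le23\,c\sqrt{d_*T}.$$
The second claim follows from (1). ∎

### 5.5 Cumulative regret of a reliable policy

We use two standard facts (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Let $\mathbb P_f$ and $\mathbb P_g$ be the laws of the history of $\pi$ under mean rewards $f$ and $g$. Let $\bar n(x)$ be the expected number of pulls of $x$ under $f$. Then, for every event $E$,
$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)=\frac{\langle\bar n,(f-g)^2\rangle}{2R^2},\qquad\mathbb P_f(E)+\mathbb P_g(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_f,\mathbb P_g)}.\tag{4}$$

*Proof of Theorem 3.* Let $J=\log(\tau T/(12B))>0$ and
$$m=\frac{128c^2}{R^2J}\,\bar n.$$
Since $\langle\bar n,\Delta\rangle=\mathcal R(\pi,f)$, it suffices to show that $m$ is feasible in Definition 1.

Suppose not. Then some node $v$ has $a:=\Delta(v)\ge\tau$ and $8c\,\sigma_m(v)>a$. Define
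$$\phi=\frac{2a\,G_me_v}{\sigma_m(v)^2},\qquad\psi=\min\{\phi,\,(4\Delta-2a)_+\},\qquad g=f+\psi.$$
By Lemma 1(a), $0\le\psi\le\phi\le2a$. Also $\psi(v)=2a$, and $\psi$ vanishes on $\{\Delta\le a/2\}$. Furthermore,
$$\|\phi\|_A^2+\langle m,\phi^2\rangle=\phi^{\mathsf T}G_m^{-1}\phi=\frac{4a^2}{\sigma_m(v)^2}<256c^2.\tag{5}$$

Across an edge, a minimum of two functions changes by at most the larger of their two changes. Thus $\mathcal E(\psi)\le\mathcal E(\phi)+16\,\mathcal E(f)$. Using (5) and $C\le c/2$, we get $\|\psi\|_A^2\le260c^2$. Hence $\|g\|_A\le17c$ and $\|g\|_\infty\le5$. The policy therefore has expected regret at most $B$ under both $f$ and $g$.

Let $E$ be the event that at least $T/2$ pulls fall in $\{\Delta>a/2\}$. Under $f$, the regret on $E$ is at least $aT/4$. Under $g$, node $v$ has mean $\max f+a$, while the nodes in $\{\Delta\le a/2\}$ have means at most $\max f$. So under $g$ the regret on $E^c$ is at least $aT/2$. Markov's inequality gives
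$$\mathbb P_f(E)+\mathbb P_g(E^c)\le\frac{6B}{\tau T}.$$
On the other hand, (5) gives $\langle m,\psi^2\rangle<256c^2$, so $\mathrm{KL}(\mathbb P_f,\mathbb P_g)<J$. By (4), the same sum strictly exceeds $e^{-J}/2=6B/(\tau T)$. This is a contradiction. ∎

*Proof of Corollary 1.* Let $\mu=(c/(3C))^2$. The regularizer $\mu A$ is obtained by multiplying all edge weights and $\lambda$ by $\mu$. The theorems therefore apply with $C$ replaced by $\sqrt\mu\,C=c/3$.

The assumption on $T$ gives $2(1+1/(\mu\lambda))\le T$. With $\delta=1/T$, we get $\iota\le3\log T$ and $3\beta\le18\sqrt3\,R\sqrt{\log T}\le c/3$. So (2) holds.

The ball $\|g\|_{\mu A}\le17c$ is the ball $\|g\|_A\le51C$. The first claim follows from Theorems 1 and 3, because $3\cdot128\,c^2/R^2\le\kappa\log T$. For the second, take $\tau=12T^{-(1-p)/2}$. ∎

## 6. Examples

We illustrate the results on three graphs that can be analyzed by hand.

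### 6.1 An easy reward on a hard graph

Let $\lambda=C=R=1$ and $\delta=1/T$, and take equality in (2). The graph consists of an isolated node with reward $1$ and a star with reward $0$. The star has center $o$, at least $T$ leaves, and edge weights $w=128c^2$.

Take $m=we_o$. For a node $v$ of the star and any function $g$,
$$g(v)^2\le2(g(v)-g(o))^2+2g(o)^2\le\frac2w\,g^{\mathsf T}G_m^{-1}g.$$
Choosing $g=G_me_v$ gives $\sigma_m(v)^2\le2/w$, so $m$ is feasible for $\tau=1$. Theorem 1 gives $R_T\le3w=O(\log T)$.

In contrast, every allocation of size $T$ gives some leaf at most one pull. That leaf has squared width at least $1/(w+2)$, so $d_*\ge T/(w+2)$. Bounds of the form $\sqrt{d_*T}$ or $\sqrt{dT}$ are therefore linear in $T$ up to logarithms.

### 6.2 The usual confidence intervals can fail

Take a star with center $o$, $k$ leaves, unit weights, $\lambda=1$ and $f=0$. Let the noise be uniform on $\{-1,1\}$. Pull each leaf once, and pull it a second time if its first reward was $-1$.

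Let $n(x)$ and $\xi(x)$ be the count and total reward of leaf $x$. Then $G_n(o,x)=\sigma_n(o)^2/(2+n(x))$, so
$$\frac{\hat f(o)}{\sigma_n(o)}=\sigma_n(o)\sum_x\frac{\xi(x)}{2+n(x)}.$$
The summands are i.i.d. with mean $\frac12\cdot\frac13-\frac12\cdot\frac14=\frac1{24}$, and $\sigma_n(o)^2\ge1/(k+1)$. With probability tending to one, the ratio is $\Omega(\sqrt k)$ after at most $2k$ pulls. Hence $\bar\sigma_t$ cannot be dropped from Lemma 3.

### 6.3 The coefficient has to change

Take $k\ge10$ isolated nodes, $\lambda=C=1$, zero noise and $T\ge2k$. Let $f=ae_1$ with $a=\frac c2\sqrt{(k-1)/T}$, where $T$ is large enough that $a\le1$.

Suppose that node 1 is pulled more than $T/2$ times. At its last pull, its index is at most $a+c\sqrt{2/T}<2a$. Some other node has at most $T/(2(k-1))$ pulls, so its index is at least $c\sqrt{(k-1)/T}=2a$. This contradicts the choice of node 1. Therefore
$$R_T\ge\frac{aT}2=\frac c4\sqrt{(k-1)T}.$$
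Since $d_*\le k$, the bound $c\sqrt{d_*T}$ is tight up to a constant. For large $T$ we have $d=k$, so the original coefficient does incur regret $\Omega(Rd\sqrt{T\log T})$.

## 7. Conclusion

On a graph, SpectralUCB needs a confidence coefficient of only the order used for a single arm. With that coefficient, its worst-case regret scales with the square root of the effective dimension. Its regret on each reward function is also within a universal constant of that of any reliable policy, in the sense of Corollary 1. The proofs rely on the sign pattern of the Laplacian and make no claim about general linear bandits. It remains open how far the factor between the two smoothness radii can be reduced.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Ben Yahmed, A., Abeille, M., Janz, D., and Calauzènes, C. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
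- Camilleri, R., Katz-Samuels, J., and Jamieson, K. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- Combes, R., Magureanu, S., and Proutiere, A. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Hsu, D., Kakade, S. M., and Zhang, T. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 2012.
- Hu, H. and Simchi-Levi, D. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Kocák, T. and Garivier, A. Best arm identification in spectral bandits. *IJCAI*, 2020.
- Kocák, T., Munos, R., Kveton, B., Agrawal, S., and Valko, M. Spectral bandits. *JMLR*, 21, 2020. arXiv:2604.25272.
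- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- Ma, C. and Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. PAC-Bayesian inequalities for martingales. *IEEE Trans. Inf. Theory*, 2012.
- Shekhar, S. and Javidi, T. Instance-dependent regret analysis of kernelized bandits. *ICML*, 2022.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
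- Valko, M., Munos, R., Kveton, B., and Kocák, T. Spectral bandits for smooth graph functions. *ICML*, 2014. arXiv:2604.18420.
- Wu, X.-M., Li, Z., So, A. M.-C., Wright, J., and Chang, S.-F. Learning with partially absorbing random walks. *NeurIPS*, 2012.
- Zhu, X., Ghahramani, Z., and Lafferty, J. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## Supplementary Material

### Killed random walk

*Proof of Lemma 1.* At time $z$, the killed walk has transition matrix $e^{-z(A+D_m)}$. Integrating over $z$ gives $E_m^u\,\ell(x)=G_m(u,x)\ge0$.

For a walk started at $x$, the time $\ell(x)$ is a geometric sum of i.i.d. exponential holding times. It is therefore exponential, with mean $\sigma_m(x)^2$. The strong Markov property at the first visit to $x$ gives (b). Together with the symmetry of $G_m$, it also gives
$$G_m(u,x)=G_m(x,u)=P_m^x(\text{the walk visits }u)\,\sigma_m(u)^2.\tag{6}$$

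Part (a) follows from (6) and the identity $(A+D_m)\mathbf 1=\lambda\mathbf 1+m$.

For (d), apply (6) to $n+m$. Additional killing can only lower the probability of a visit, so this probability is at most $G_n(u,x)/\sigma_n(u)^2$. Also $\sigma_{n+m}(u)\le\sigma_m(u)$.

For (c), condition on the unkilled trajectory $X$. The killing time then has density
$$z\mapsto(\lambda+m(X_z))\exp\Big(-\lambda z-\int_0^zm(X_{z'})\,dz'\Big).$$
This is at most $1+|m|/\lambda$ times the density for $m=0$. ∎

*Proof of Lemma 2.* Subtracting a constant, assume $h(u)=0$. Let $g=G_me_u$ and $\sigma=\sigma_m(u)$. Then $0\le g\le\sigma^2$ and $\mathcal Lg=e_u-(\lambda+m)g$, with products taken pointwise. Testing this equation against $h^2$ and against $gh^2$ gives
$$\sum_xK_m(u,x)h(x)^2=-\mathcal E(g,h^2),\qquad\mathcal E(g,gh^2)\le0.$$
Expanding on each edge verifies the two identities
$$\mathcal E(gh)=\sum_{\{x,y\}}w_{xy}\,g(x)g(y)\,(h(x)-h(y))^2+\mathcal E(g,gh^2),$$
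$$-\mathcal E(g,h^2)=\sum_{\{x,y\}}w_{xy}\,(g(x)+g(y))\,(h(x)-h(y))^2-2\mathcal E(h,gh).$$
The first gives $\mathcal E(gh)\le\sigma^4\mathcal E(h)$. By Cauchy–Schwarz, the right side of the second is then at most
$$2\sigma^2\mathcal E(h)+2\sqrt{\mathcal E(h)\,\mathcal E(gh)}\le4\sigma^2\mathcal E(h).\qquad∎$$

### Confidence bound

*Proof of Lemma 3.* We have $\hat f_t-f=-G_tAf+Z_t$, where
$$Z_t(u)=\sum_{s<t}G_t(u,v_s)\,\varepsilon_s.$$
Since $G_tAG_t\preceq G_t$, the bias satisfies $|(G_tAf)(u)|\le\|G_te_u\|_A\|f\|_A\le C\sigma_t(u)$. It remains to bound $Z_t$.

*Step 1: a supermartingale.* Let $F(y)=e^y-1-y$, which is nonnegative and convex. For a real number $\eta$ and a path with occupation times $\ell$, define
$$Y_t=\sum_{s<t}\Big(\frac{\eta\,\ell(v_s)\,\varepsilon_s}R-\frac{\eta^2\ell(v_s)^2}2\Big),\qquad W_t=\sum_uE_0^u\,F(Y_t).$$
Here $E_0^u$ integrates over the path only, with the bandit history held fixed.

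Let $\mathbb E_t$ denote expectation given the past and $v_t$. For each fixed path, the noise assumption gives
$$\mathbb E_t\,e^{Y_{t+1}}\le e^{Y_t},\qquad\mathbb E_t\,Y_{t+1}=Y_t-\frac{\eta^2\ell(v_t)^2}2.$$
Hence $\mathbb E_tF(Y_{t+1})\le F(Y_t)+\eta^2\ell(v_t)^2/2$. By Tonelli's theorem and Lemma 1(b),
$$\mathbb E_tW_{t+1}\le W_t+\eta^2\sigma_0(v_t)^2\sum_uG_0(u,v_t)\le W_t+\frac{\eta^2}{\lambda^2}.$$
The last step uses $G_0\mathbf 1=\mathbf 1/\lambda$ and $G_0\preceq I/\lambda$. This is why the sum over all starting nodes costs no factor of $N$.

Since $W_1=0$, the process $W_t+\eta^2(T-t)/\lambda^2$, for $t\le T$, is a nonnegative supermartingale with initial value at most $\eta^2T/\lambda^2$. Apply the maximal inequality for nonnegative supermartingales to each of the $2T$ values
$$\eta=\pm j\sqrt{6\iota},\qquad j=1,\dots,T,$$
with failure probability $\delta/(4T)$ each. With probability at least $1-\delta/2$, for all these $\eta$ and all $t\le T$,
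$$W_t\le\frac{24\,\iota\,T^4}{\lambda^2\delta}.$$
In addition, $\max_{s\le T}|\varepsilon_s|\le2R\sqrt\iota$ except with probability at most $2Te^{-2\iota}\le\delta/2$. Let $\Omega$ be the event that both bounds hold.

*Step 2: change of measure.* Fix a history in $\Omega$, a round $t$, a node $u$ and one of the values of $\eta$. By Lemma 1(b),
$$y:=E_{n_t}^uY_t=\frac{\eta Z_t(u)}R-\eta^2\bar\sigma_t(u)^2.$$
Lemma 1(c) holds for every allocation, so it applies to the realized $n_t$. Together with Jensen's inequality and $F\ge0$, it gives
$$F(y)\le E_{n_t}^uF(Y_t)\le\Big(1+\frac T\lambda\Big)W_t\le\frac{24\,\iota\,T^5(1+1/\lambda)^3}\delta\le\frac34\,\iota\,e^{5\iota}.$$
Since $e^y\ge2y$, we have $e^y\le2+2F(y)$. As $e^\iota\ge2$, this gives
$$e^y\le2+\tfrac32\,\iota\,e^{5\iota}\le e^{6\iota}.$$
So $y\le6\iota$. Using both signs of $\eta$,
$$|Z_t(u)|\le R\sqrt{6\iota}\,\Big(j\,\bar\sigma_t(u)^2+\frac1j\Big),\qquad j=1,\dots,T.\tag{7}$$

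*Step 3: choice of $j$.* By Lemma 1(a), every sampled node has $\sigma_t(x)^2\le1/n_t(x)\le1$, and $\sum_xG_t(u,x)n_t(x)\le1$. Hence $b:=\max\{\bar\sigma_t(u),1/T\}$ lies in $[1/T,1]$.

An integer $j$ nearest to $1/b$ lies in $\{1,\dots,T\}$ and satisfies $jb\in[2/3,4/3]$. Then $jb+1/(jb)\le13/6$, and (7) gives
$$|Z_t(u)|\le\tfrac{13}6\sqrt6\,R\sqrt\iota\;b\le\beta b.$$
This proves the claim when $\sigma_t(u)\ge1/T$. When $\sigma_t(u)<1/T$, Lemma 1(a) gives directly
$$|Z_t(u)|\le T\sigma_t(u)^2\max_s|\varepsilon_s|\le\beta\sigma_t(u).\qquad∎$$

*Proof of Lemma 4.* Fix $t$ and drop it from $\sigma_t$, $\bar\sigma_t$ and $\hat f_t$. Let
$$\rho=\max_x\big(2\beta\sigma(x)-\Delta(x)\big),$$
and let $u$ attain the maximum. Evaluating at an optimal node shows that $\rho>0$. By definition, $2\beta\sigma\le\rho+\Delta$ at every node.

Minkowski's inequality and Lemma 2, applied to $h=\Delta$, give for every node $x$
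$$2\beta\bar\sigma(x)\le\Big(\sum_zK_{n_t}(x,z)\,(\rho+\Delta(z))^2\Big)^{1/2}\le\rho+\Delta(x)+2C\sigma(x).$$
Lemma 3 therefore implies
$$|\hat f(x)-f(x)|\le\tfrac12\big(\rho+\Delta(x)\big)+2C\sigma(x)\qquad\text{for all }x.\tag{8}$$

At the node $u$ we have $\rho+\Delta(u)=2\beta\sigma(u)$. By (8) and (2),
$$\hat f(u)+c\sigma(u)\ge f(u)+(c-\beta-2C)\sigma(u)\ge f(u)+2\beta\sigma(u)=\max f+\rho.$$
The index of $v_t$ is at least that of $u$. Applying (8) at $v_t$ gives
$$\max f+\rho\le f(v_t)+\tfrac12\big(\rho+\Delta(v_t)\big)+(c+2C)\sigma(v_t).$$
Hence $\Delta(v_t)\le\rho+\Delta(v_t)\le2(c+2C)\sigma(v_t)\le4c\,\sigma(v_t)$. ∎

### Comparison with an allocation

*Proof of Lemma 5.* By parts (a) and (d) of Lemma 1,
$$1-\sum_xp_t(x)=\sum_xG_{n_t+m}(v_t,x)\,(\lambda+n_t(x))\le\frac{\sigma_m(v_t)^2}{\sigma_t(v_t)^2}\sum_xK_{n_t}(v_t,x)=\frac{\sigma_m(v_t)^2}{\sigma_t(v_t)^2}.$$

For the second claim, let $\Phi_t=(D_mh)^{\mathsf T}G_{n_t+m}(D_mh)\ge0$. Since $D_m^{1/2}G_mD_m^{1/2}\preceq I$, we have $\Phi_1\le\langle m,h^2\rangle$. The Sherman–Morrison formula gives
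$$\Phi_t-\Phi_{t+1}=\frac{\langle p_t,h\rangle^2}{1+\sigma_{n_t+m}(v_t)^2}\ge\frac{\langle p_t,h\rangle^2}{1+\sigma_m(v_t)^2}.$$
Summing over $t$ completes the proof. ∎

*Proof of Lemma 6.* Let $m$ maximize $\log\det(A+D_m)$ subject to $|m|=T$. The partial derivative in $m(v)$ is $\sigma_m(v)^2$, so $m$ is supported on nodes of maximal width. Therefore
$$d_*\le T\max_v\sigma_m(v)^2=\operatorname{tr}(G_mD_m)=\operatorname{tr}\big(M(I+M)^{-1}\big),$$
where $M=\Lambda^{-1/2}Q^{\mathsf T}D_mQ\Lambda^{-1/2}$.

The diagonal entries of $M$ are $t_i/\lambda_i$, where the numbers $t_i=(Q^{\mathsf T}D_mQ)_{ii}\ge0$ sum to $T$. The function $z\mapsto z/(1+z)$ is concave on $[0,\infty)$. Jensen's inequality in an eigenbasis of $M$ thus bounds the $i$-th diagonal entry of $M(I+M)^{-1}$ by $t_i/(t_i+\lambda_i)$. Together with $z/(1+z)\le\log(1+z)$, this proves the displayed claim, and it shows that $d_*\le N$.

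Bounding the first $j$ terms by $1$ and the others by $t_i/\lambda_{j+1}$ gives $d_*\le j+T/\lambda_{j+1}$. If $d<N$, the maximality of $d$ gives $T/\lambda_{d+1}<d\log(1+T/\lambda)$, and (1) follows with $j=d$. If $d=N$, then (1) follows from $d_*\le N$. ∎
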